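# Conditional screening on randomly chosen variables: quadratic cost in linear models, exponential cost in logistic models

Claude

*Autonomous unpublished manuscript*

**Abstract** Hu and Lin (2017) screen predictors by an empirical likelihood ratio, after centralizing them on a conditional set. In their simulations this helps in both linear and logistic models, even when the set consists of randomly chosen inactive variables. We ask how many random variables are needed to guarantee sure screening for most supports of size $s$, under every sub-Gaussian design whose information matrix is bounded below. For linear models the answer has order $s^2$. For logistic models it is $\exp\{\Theta(s)\}$. The upper bound is free of the dimension. The lower bound already holds for mixtures of two centered Gaussian laws, where conditioning cancels the signal of an active variable exactly. If $r$ random sets are used side by side, the worst-case size becomes $\exp\{\Theta(s^{1/r})\}$. A number of sets depending only on the information bound makes the size polynomial. This gives a non-iterative sure screening procedure that needs no assumption on conditional signals, no linearity condition and no bound on the largest eigenvalue.

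**Keywords** Conditional screening · Empirical likelihood · Sure screening · Generalized linear models · Random support

## 1 Introduction

When predictors far outnumber observations, an analysis often starts by scoring the predictors one at a time and discarding most of them. Fan and Lv (2008) used marginal correlations as scores, Fan and Song (2010) used marginal likelihoods, and Chang et al. (2013) used marginal empirical likelihood ratios. All three can miss an active variable whose marginal effect is cancelled by other variables.

Barut et al. (2016) addressed this problem by scoring each predictor in the presence of a conditional set. Hu and Lin (2017) proposed a simpler procedure, CMELR-CSIS. It centralizes each predictor on the conditional set, multiplies the result by the response, and tests for a zero mean by empirical likelihood. The same statistic serves linear and generalized linear models. The centralization is computed by least squares, which those authors justify by a linearity condition adopted for simplicity. The sure screening theorems of both papers assume that every active variable keeps a conditional signal.

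Both papers also report that the conditional set need not carry any prior knowledge. In the most strongly correlated setting of Hu and Lin's Example 6, four random inactive variables reduce the median minimum model size from 6673 to 703 in a linear model, and from 1337 to 382 in a logistic model. This suggests the following question.

*Can randomly chosen variables always replace the assumption on conditional signals? If so, how many are needed, and is the number the same in the two models?*

We answer this for a worst-case design and a random support of size $s$. Random conditioning does always work, with a number of variables that does not depend on the dimension. However, the number has order $s^2$ in linear models and is $\exp\{\Theta(s)\}$ in logistic models. In a logistic model, conditioning can itself hide a variable. A typical variable is at risk only for a few orders of magnitude of the set size, but different variables are at risk at different sizes. This leads to a remedy, which is to use several sets of very different sizes. We determine the order of the logarithm of the required size for each fixed number of sets.

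Earlier methods for correlated predictors restrict the design in other ways. Wang (2012) and Fan et al. (2020) work with factor models. Wang and Leng (2016) and Zhang et al. (2019) avoid marginal signal assumptions in linear models, under a bound on the condition number. Closest to our setting is Chandrasekaran et al. (2025), who study prediction in linear models with arbitrary designs and random supports. They precondition on roughly $s^2$ columns and show that this order is necessary for their preconditioners. Our Theorem 1 is a screening counterpart of that result and serves as a baseline. The main contributions are Theorems 2 and 3 on nonlinear links, for which we know of no earlier bound in either direction.

Three known ideas enter the proofs. Decorrelation by random conditioning is the idea of the pinning lemma (Montanari 2008; Raghavendra and Tan 2012). That sampled columns capture leading eigenvectors is familiar from Nyström approximation (Bach 2013), and we prove the form we need by Maurey's sampling argument (Pisier 1981). Looking for a spectral window of small energy is a device from regularity lemmas (Szegedy 2011).

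Section 2 formulates the problem and gives the population results, and Sect. 3 transfers them to the sample statistic. The worst-case designs are built in Sect. 4. Section 5 discusses the scope of the results, and Sect. 6 contains all proofs.

## 2 Screening with random conditional sets

### 2.1 Conditional signals and blind rules

Let $X=(X_1,\ldots,X_p)^{\mathrm T}$ and

$$\mathbb E(Y|X)=\mu(\theta),\qquad \theta=X^{\mathrm T}\beta,$$

where $\mu$ is twice differentiable, $0<\mu'\le 1$ and $|\mu''|\le1$. This covers linear and logistic regression. Fix $v\in(0,1]$ and $M\ge2$. We write $\langle f,g\rangle=\mathbb E(fg)$ and $\|f\|$ for the inner product and norm on the space $L^2$ of square-integrable functions of $X$, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm.

**Condition 1** The predictors have mean zero and unit variance, $\Sigma=\mathrm{cov}(X)\succeq vI$, and every linear combination $f$ of them satisfies $\|f\|_{\psi_2}\le M\|f\|$.

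**Condition 2** The index is $\theta=\sum_{i=1}^s b_iX_{J_i}$. The $b_i$ are fixed, with $s^{-1/2}\le|b_i|\le Ms^{-1/2}$. The positions $J_1,\ldots,J_s$ are independent and uniform on $\{1,\ldots,p\}$.

Some randomness in the active set $\mathcal A=\{J_1,\ldots,J_s\}$ is needed. Otherwise it could contain a cancelling pair, independent of all other predictors, which a small random set would almost never meet.

Let $\mathcal R$ be the event that the positions are distinct and

$$\beta^{\mathrm T}\Sigma\beta\le M^2,\qquad \mathbb E\{\mu'(\theta)XX^{\mathrm T}\}\succeq vI. \tag{1}$$

These are the usual bounds on the variance of the index and on the information matrix. We count a failure only when $\mathcal R$ holds, so the lower bounds cannot exploit an ill-posed model.

For a set $\mathcal C$, let $P_{\mathcal C}$ be the orthogonal projection of $L^2$ onto the span of $\{X_j:j\in\mathcal C\}$, and put $Q_{\mathcal C}=I-P_{\mathcal C}$. The centralized variable is $Q_{\mathcal C}X_j$. The least squares version of CMELR-CSIS tests whether the conditional signal

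$$\alpha_j(\mathcal C)=\mathbb E\{(Q_{\mathcal C}X_j)Y\}$$

is zero. We call an active variable $j$

- *visible* under $\mathcal C$ if $j\in\mathcal C$ or $\alpha_j(\mathcal C)/\beta_j\ge v/2$;
- *hidden* under $\mathcal C$ if $j\notin\mathcal C$ and $\alpha_j(\mathcal C)=0$.

A *random set of size $k$* consists of $k$ independent uniform draws from $\{1,\ldots,p\}$. A *blind rule* chooses sizes $k_1,\ldots,k_r$, possibly at random, without reference to the design or the support. It then draws independent random sets $\mathcal C_1,\ldots,\mathcal C_r$ of these sizes. Its *budget* is the largest size it can use. When $p$ is large, all the drawn variables are inactive with high probability.

Define

$$\mathcal F=\mathcal R\cap\{\text{some active variable is visible under none of the sets}\},$$

$$\mathcal H=\mathcal R\cap\{\text{some active variable is hidden under all of the sets}\}.$$

Thus $\mathcal H\subset\mathcal F$. The symbol $\mathbb E$ refers to $(X,Y)$ with the positions and sets held fixed. The symbols $\mathbf P$ and $\mathbf E$ refer to the positions, the sets and, later, the sample.

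Our object of study is $K_r(s)$, the least budget of a blind rule with $r$ sets for which $\mathbf P(\mathcal F)\le1/4$, for all $p$ and all designs and coefficients satisfying Conditions 1 and 2.

### 2.2 Random conditional sets for linear models

In Lemmas 1–3, Condition 1 holds and $J$ is a uniform index independent of the sets. The first lemma shows that a typical centralized variable is nearly orthogonal to any fixed function.

**Lemma 1** *For $y\in L^2$ and a random set $\mathcal C$ of size $k$,*

$$\mathbf E\langle Q_{\mathcal C}X_J,y\rangle^2\le\frac{\|y\|^2}{v(k+1)}.$$

**Theorem 1**

(i) *In the linear model, under Conditions 1 and 2, one random set of size $k$ gives*

$$\mathbf P(\mathcal F)\le \frac{16M^2s^2}{v^3(k+1)}.$$

(ii) *For any link $\mu$, let $v$ be small enough and $M$ large enough, depending only on $\mu$. For each $\delta>0$ there is $\varepsilon>0$ such that the following holds for all large $s$. There are a Gaussian design and coefficients satisfying Conditions 1 and 2 for which $\mathbf P(\mathcal H)\ge1-\delta$, for any fixed conditional sets containing at most $\varepsilon s^2$ indices in total.*

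**Remark 1** Under the linearity condition, $\mathbb E(X|\theta)$ is linear in $\theta$. Each $\alpha_j(\mathcal C)$ then equals its value in the linear model times the positive number $\mathrm{cov}\{\theta,\mu(\theta)\}/\mathrm{var}(\theta)$, as in Li and Duan (1989). Part (i) therefore extends to every link, with the level $v/2$ multiplied by this number. The exponential cost below arises when the linearity condition fails and the least squares centralization is kept.

### 2.3 Random conditional sets for generalized linear models

Write $\theta=W+\beta_jX_j$ and $e=Q_{\mathcal C}X_j$. Taylor's formula gives

$$\alpha_j(\mathcal C)=\langle e,\mu(W)\rangle+\beta_j\langle e,\mu'(W)e\rangle+\beta_j\langle e,\mu'(W)P_{\mathcal C}X_j\rangle+O(\beta_j^2). \tag{2}$$

Lemma 1 controls the first term, and the second is the useful signal. The third vanishes in a linear model. In other models it has the same order as the second, because a residual and a fitted value need not be orthogonal under the weight $\mu'(W)$.

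To control it, we compare random conditioning with principal components. Define an operator on $L^2$ by

$$Sy=p^{-1}\sum_{j=1}^p\langle X_j,y\rangle X_j.$$

It is positive semidefinite and has trace one. For an integer $a$, let $E_a$ be its spectral projection for the eigenvalues that are at least $2^{-a}$.

**Lemma 2** *For $y\in L^2$ and a random set $\mathcal C$ of size $k\ge1$,*

$$\mathbf E\|P_{\mathcal C}y\|^2\le \frac kv\langle y,Sy\rangle,\qquad \mathbf E\|Q_{\mathcal C}Sy\|^2\le\frac1k\langle y,Sy\rangle. \tag{3}$$

*Consequently, if $\mathcal C(a)$ is a random set of size $2^a$, then*

$$\sum_{a\ge0}\mathbf E\|(P_{\mathcal C(a)}-E_a)y\|^2\le 4\|y\|^2/v. \tag{4}$$

The next lemma bounds the number of scales at which the principal component version of the third term in (2) can be large.

**Lemma 3** *Let $T$ be a fixed self-adjoint operator on $L^2$ of norm at most one, and put $\Delta_a(j)=\langle(I-E_a)X_j,TE_aX_j\rangle$. For each integer $h\ge0$ there are numbers $R_{a,h}(j)\ge0$ such that*

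$$|\Delta_a(j)|\le\|(E_a-E_{a-h})X_j\|+R_{a,h}(j),\qquad \sum_a\mathbf E R_{a,h}(J)^2\le2^{1-h}. \tag{5}$$

*For $\epsilon>0$, the number $L_j$ of integers $a$ with $|\Delta_a(j)|>2\epsilon$ satisfies*

$$\mathbf P(L_J>h/\epsilon^2)\le2^{1-h}/\epsilon^2. \tag{6}$$

**Theorem 2** *There are $C$ and $s_0$, depending only on $v$ and $M$, such that the following statements hold for $s\ge s_0$ under Conditions 1 and 2.*

(i) *Let $r,N\ge1$ be integers. Take $k_t=2^{a_t}$, where $a_1,\ldots,a_r$ are independent and uniform on $\{N+1,\ldots,2N\}$. Then*

$$\mathbf P(\mathcal F)\le s(Cr/N)^r+Crs^22^{-N}.$$

(ii) *Let $r=\lceil576/v^2\rceil$ and let $h\ge1$ be an integer. Take $k_t=4^{th}$ for $t=1,\ldots,r$. Then*

$$\mathbf P(\mathcal F)\le Cs2^{-h}.$$

For the converse, define $\zeta(\sigma)=\mathbb E\mu'(\sigma G)$, where $G$ is standard normal. For the logistic link, $\zeta$ is strictly decreasing on $(0,\infty)$.

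**Theorem 3** *Suppose that $\zeta$ is not constant. Fix $r$, and let $v$ be small enough and $M$ large enough, depending only on $\mu$ and $r$. For all $\delta,\varepsilon>0$ there are $c,C>0$ such that the following statements hold for all large $s$. In both, Conditions 1 and 2 are satisfied and $X$ is a mixture of two centered Gaussian laws.*

(i) *There is one design such that, for all sizes $k_1,\ldots,k_r\le\exp(cs^{1/r})$, the following event has probability at least $1-\delta$: $\mathcal R$ holds, and some active variable $j$ outside all the sets satisfies*

$$\max_t|\alpha_j(\mathcal C_t)|\le Cs^{-1/r}|\beta_j|.$$

(ii) *There is one design such that $\mathbf P(\mathcal H)\ge1-\delta$ for all sizes $k_1,\ldots,k_r$ in $[\varepsilon s^2,\exp(cs^{1/r})]$.*

Together these theorems answer the question.

**Corollary 1** *Fix $r$, and let $v$ be small enough and $M$ large enough in terms of $r$. As $s\to\infty$,*

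$$K_r(s)\asymp s^2\ \text{ in the linear model},\qquad \log K_r(s)\asymp s^{1/r}\ \text{ in the logistic model}.$$

*For $r=1$, both orders remain the same if $\mathcal F$ is replaced by $\mathcal H$ in the definition of $K_1(s)$. On the other hand, for any fixed $v$ and $M$, the choice $r=\lceil576/v^2\rceil$ gives $K_r(s)=O(s^{2r})$ for every link.*

**Remark 2** The designs in Theorem 3 do not depend on the sizes, so tuning the sizes to the design does not help. The statement about $\mathcal H$ shows that the exponential cost of one set does not come from the level $v/2$ in the definition of visibility. It is already the cost of avoiding a signal that is exactly zero.

## 3 Sure screening properties

Take $n$ independent observations of $(X,Y)$. For $j\notin\mathcal C$, let $\hat e_1,\ldots,\hat e_n$ be the least squares residuals of $X_j$ on an intercept and $X_{\mathcal C}$. In dual form, the statistic of Hu and Lin (2017, Sect. 2.3, Case 1) is

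$$\widehat l_j(\mathcal C)=2\sup_\lambda\sum_{i=1}^n\log(1+\lambda\hat e_iY_i),$$

where $\lambda$ ranges over the values that make all arguments positive. For a blind rule, select

$$\widehat{\mathcal A}=\bigcup_{t=1}^r\Big[\mathcal C_t\cup\{j\notin\mathcal C_t:\widehat l_j(\mathcal C_t)\ge\gamma_n\}\Big],\qquad \gamma_n=\frac{n}{s\log^4n}.$$

The sets are drawn before the data are seen, so all the statistics can be computed in parallel.

**Condition 3** On $\mathcal R$, $\|Y\|_{\psi_2}\le M'$ and $\mathbb E(Y^2|X)\ge\mu'(\theta)$.

This holds in logistic regression, and in linear regression with standard normal errors.

**Theorem 4** *Assume Conditions 1–3, and let all sizes lie in $[k_{\min},K]$ with $k_{\min}\ge1$. There are $C$ and $n_0$, depending only on $v,M,M'$, such that for $n\ge\max(K^4,s^4,n_0)$,*

$$\mathbf P(\mathcal H)-\frac rn\le\mathbf P\big(\mathcal R\cap\{\mathcal A\not\subset\widehat{\mathcal A}\}\big)\le\mathbf P(\mathcal F)+\frac rn,$$

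$$\mathbf E\big(|\widehat{\mathcal A}|\,1_{\mathcal R}\big)\le rK+Crp\,\frac{s\log^4n}{k_{\min}}.$$

For example, use the rule of Theorem 2(ii) with $2^h\asymp s\log s$. A sample size polynomial in $s$ then gives sure screening on $\mathcal R$, for every $p$. Apart from the conditional sets, the expected fraction of predictors retained tends to zero. The exponent 4 in the sample size has not been optimized.

## 4 Worst-case examples

Both examples use the same coefficients. There are $\lfloor s/2\rfloor$ *light* coefficients equal to $s^{-1/2}$ and $\lfloor s/2\rfloor$ *heavy* coefficients equal to $-2s^{-1/2}$. If $s$ is odd, the last coefficient is $\{5/(2s)\}^{1/2}$. Hence $\sum b_i^2=5/2$. We take $p\ge s^3$, so the positions are distinct with probability tending to one.

**Example 1** Let $X$ be Gaussian, with $m$ independent blocks of equal size and correlation $1/2$ within each block. Suppose that a block avoids $\mathcal C$ and contains exactly two active variables, one light and one heavy. The light variable is then independent of $(X_{\mathcal C},\theta)$, so it is hidden.

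**Example 2** In this example the cancellation is caused by conditioning. Assume that $\zeta$ is not constant.

*Two populations.* Since $\zeta$ is continuous, there are $0<\sigma_1<1<\sigma_2$ for which the numbers $z_u=\zeta(\sigma_u\sqrt{5/2})$, $u=1,2$, differ. Let $U\in\{1,2\}$ be random with $\mathbb E\sigma_U^2=1$, and put $\omega_u=\sigma_u^2\,\mathbb P(U=u)$. Choose $\eta_1,\eta_2$ with

$$\sum_u\omega_u\eta_u=0,\qquad\sum_u\omega_u\eta_u^2=1,\qquad \bar\eta:=\frac{\sum_u\omega_uz_u\eta_u}{\sum_u\omega_uz_u}>0.$$

The last requirement is a choice of sign, because $z_1\ne z_2$. Fix $0<\rho<\min(1,\bar\eta)/2$ and set

$$\psi_u=2\rho^2-\rho\eta_u,\qquad\nu^2=2\rho^2-8\rho^4>0,\qquad\kappa=\rho\bar\eta-2\rho^2>0.$$

Substitution gives

$$\sum_u\omega_u\psi_u(1-\psi_u)=\frac{\nu^2}2,\qquad\sum_u\omega_uz_u(\psi_u+\kappa)=0. \tag{7}$$

Choose $\tau_1,\tau_2\ge0$ so that $(1-\psi_u)^2+\tau_u^2$ does not depend on $u$. Define positive weights by $w_d^2=\{\kappa/(1+\kappa)\}^d$ for $1\le d\le r$ and $w_{r+1}^2=\kappa w_r^2$. Backward induction gives

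$$\sum_{d'=d+1}^{r+1}w_{d'}^2=\kappa w_d^2,\qquad1\le d\le r. \tag{8}$$

A further weight $w_0$ will be either $0$ or $(\sum_{d\ge1}w_d^2)^{1/2}$.

*Blocks and cells.* Given integers $N$ and $m_0$, form $m=N^rm_0$ blocks of equal size, with $m_0$ blocks of each *type* $(l_1,\ldots,l_r)\in\{1,\ldots,N\}^r$. Within a block, each index has an *address* in $\{0,1\}^N$ and a *role* in $\{0,\pm1,\ldots,\pm r\}$. All combinations of address and role occur equally often.

Let $\ell_1\le\cdots\le\ell_r$ be the entries of the type in increasing order, and put $\ell_0=0$. The *cell* $B_d(j)$ consists of the indices in the block of $j$ whose addresses agree with that of $j$ in the first $\ell_d$ places. These cells decrease with $d$, and $B_d(j)$ contains a fraction $2^{-\ell_d}/m$ of all indices.

*Predictors.* To each pair $(d,B_d(j))$ attach two standard normal variables, written $F_d(j)$ and $F'_d(j)$. To each index attach a standard normal variable $\xi_j$. All these variables and $U$ are independent. For role $0$, put

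$$V_j=\sum_{d=0}^rw_dF_d(j)+w_{r+1}\xi_j.$$

For role $\pm d$, put

$$V_j=\sum_{d'=0}^{d-1}w_{d'}F_{d'}(j)+w_d\{(1-\psi_U)F_d(j)\pm\tau_UF_d'(j)+\nu\xi_j\}.$$

The variance $c_j^2=\mathrm{var}(V_j|U)$ does not depend on $U$. Set $X_j=\sigma_UV_j/c_j$.

Given $U$, the vector $X$ is centered Gaussian. Because of the $\xi_j$, its conditional covariance is at least $v_1I$, where $v_1>0$ depends only on $\mu$ and $r$. The conditional variance of any linear combination is at most its variance divided by $\min_u\mathbb P(U=u)$. Condition 1 therefore holds with constants depending only on $\mu$ and $r$.

**Lemma 4** *In Example 2, let $j$ be an active variable of role $0$, and let $1\le d\le r$. Suppose that $B_d(j)$ contains no other active variable, and that $\mathcal C\cap B_d(j)$ consists of two indices, of roles $+d$ and $-d$. Put $z_u(\beta)=\mathbb E\{\mu'(\theta)|U=u\}$. Then*

$$\alpha_j(\mathcal C)=\beta_j\frac{w_d^2}{c_j^2}\sum_u\omega_u(\psi_u+\kappa)\{z_u(\beta)-z_u\}.$$

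Thus two inactive variables can erase the signal of $X_j$. A random set meets $B_d(j)$ in exactly such a pair with constant probability when its size is of order $m2^{\ell_d}$. The types supply vulnerable variables for every choice of $r$ such scales.

## 5 Discussion

Random inactive variables can replace the assumption on conditional signals in CMELR-CSIS. Although the statistic is the same for linear and logistic models, its worst-case requirements in the two models are very different. When the linearity condition is doubtful, the results favor a few conditional sets of widely separated sizes over one large set.

These are worst-case statements, and the constants are too large to guide practice. Theorem 4 retains a vanishing fraction of the predictors, which may still be more than $n$ of them. For $r\ge2$, exact cancellation is proved only when all sizes are at least $\varepsilon s^2$. For unrestricted sizes, Theorem 3(i) gives cancellation up to a factor $O(s^{-1/r})$.

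The exponential lower bound concerns uniformly drawn sets and least squares centralization. We do not know whether it extends to the likelihood statistic of Barut et al. (2016), or whether one set of polynomial size suffices when its members are chosen after inspecting the design.

## 6 Proofs

**Proof of Lemma 1** Let $D_0,\ldots,D_k$ be independent uniform indices, and let $\mathcal D$ be the set they form. Write $P_{\mathcal D}y=\sum_{j\in\mathcal D}\phi_jX_j$. Condition 1 gives $v\sum\phi_j^2\le\|y\|^2$.

Let $e_i$ be the residual of $X_{D_i}$ on the other $k$ draws. If $D_i$ is repeated, then $e_i=0$. Otherwise

$$\langle e_i,y\rangle=\langle e_i,P_{\mathcal D}y\rangle=\phi_{D_i}\|e_i\|^2,$$

and $\|e_i\|\le1$. Hence $\sum_{i=0}^k\langle e_i,y\rangle^2\le\|y\|^2/v$. Each summand has the law of $\langle Q_{\mathcal C}X_J,y\rangle^2$. □

The lower bounds use two elementary facts.

*A counting bound.* Let $\Xi$ be the number of events that occur in a finite family. Suppose that each event has probability $P_0$, and that any two occur together with probability at most $\Lambda P_0^2$, where $\Lambda\ge1$. Chebyshev's inequality gives

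$$\mathbf P(\Xi\le\mathbf E\Xi/2)\le4\,(1/\mathbf E\Xi+\Lambda-1). \tag{9}$$

Our events concern $k$ independent points and disjoint cells of probability $q$. Each event asks that its cell receive exactly $g\le2$ points, of prescribed kinds. Its probability has the form $\chi(1-q)^{k-g}$, and a joint probability is at most $\chi^2(1-2q)^{k-2g}$. Since $1-2q\le(1-q)^2$, we may take $\Lambda=(1-q)^{-4}$.

*An information bound.* Suppose that $X$ is centered Gaussian with covariance at least $v_1I$, and that $\mathrm{var}(\theta)\le B^2$. For a unit vector $\phi$, the events $|\phi^{\mathrm T}X|\ge\sqrt{v_1}/2$ and $|\theta|\le2B$ hold together with probability at least $1/2$. Hence

$$\mathbb E\{\mu'(\theta)XX^{\mathrm T}\}\succeq\frac{v_1}8\min_{|x|\le2B}\mu'(x)\,I. \tag{10}$$

In Example 2 we apply this conditionally on $U$.

**Proof of Theorem 1** (i) Fix $i$ and condition on the other positions. This fixes $W=\theta-b_iX_{J_i}$. The event $\mathcal R$ requires $\|W\|\le2M$, so assume this bound. If $J_i\notin\mathcal C$, then $e=Q_{\mathcal C}X_{J_i}$ has $\|e\|^2\ge v$, and on $\mathcal R$,

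$$\alpha_{J_i}(\mathcal C)/\beta_{J_i}=\|e\|^2+\langle e,W\rangle/b_i.$$

Failure of visibility therefore requires $|\langle e,W\rangle|>v/(2\sqrt s)$. By Lemma 1, this has probability at most $16M^2s/\{v^3(k+1)\}$. Sum over $i$.

(ii) Use Example 1 with $m=\lceil2\varepsilon s^2\rceil$. At least $m/2$ blocks avoid all the sets. A given block contains exactly two active positions, one light and one heavy, with probability $\lfloor s/2\rfloor^2m^{-2}(1-1/m)^{s-2}$. The expected number of such blocks that avoid the sets is at least $1/(16\varepsilon)-o(1)$. By (9), one exists with probability at least $1-64\varepsilon-o(1)$.

Let $D$ count the pairs of positions that share a block. Then $\mathbf ED\le1/(4\varepsilon)$ and $\mathrm{var}(\theta)\le5/2+8D/s$. By (10), $\mathbf P(\mathcal R)\to1$ for constants $v,M$ depending only on $\mu$. Take $\varepsilon=\delta/100$. □

**Proof of Lemma 2** Since $\Sigma_{\mathcal C\mathcal C}\succeq vI$,

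$$\|P_{\mathcal C}y\|^2\le v^{-1}\sum_{j\in\mathcal C}\langle X_j,y\rangle^2.$$

Taking expectations gives the first inequality in (3).

Let $D_1,\ldots,D_k$ be the draws. The vector $k^{-1}\sum_i\langle X_{D_i},y\rangle X_{D_i}$ lies in the range of $P_{\mathcal C}$ and has mean $Sy$. Its mean squared distance from $Sy$ is at most $\langle y,Sy\rangle/k$. This proves the second inequality.

Now let $\mathcal C=\mathcal C(a)$. The decomposition

$$(P_{\mathcal C}-E_a)y=P_{\mathcal C}(I-E_a)y-Q_{\mathcal C}E_ay$$

is orthogonal, and $E_ay$ lies in the range of $S$. Let $y_\lambda$ be the component of $y$ in the eigenspace of $S$ with eigenvalue $\lambda$. By (3),

$$\mathbf E\|(P_{\mathcal C}-E_a)y\|^2\le\sum_{\lambda<2^{-a}}\frac{2^a\lambda}{v}\|y_\lambda\|^2+\sum_{\lambda\ge2^{-a}}\frac{\|y_\lambda\|^2}{2^a\lambda}.$$

Summing the two geometric series over $a$ gives at most $(2/v+2)\|y\|^2$, which proves (4). □

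**Proof of Lemma 3** Put $R_{a,h}(j)=\|E_{a-h}T(I-E_a)X_j\|$. The first inequality in (5) follows by writing $E_a=(E_a-E_{a-h})+E_{a-h}$ and applying the Cauchy–Schwarz inequality.

Since $(I-E_a)S(I-E_a)\preceq2^{-a}I$,

$$\mathbf ER_{a,h}(J)^2=\mathrm{tr}\{E_{a-h}T(I-E_a)S(I-E_a)TE_{a-h}\}\le2^{-a}\,\mathrm{rank}(E_{a-h}).$$

Each positive eigenvalue $\lambda$ of $S$ contributes at most $2\lambda$ to $\sum_a2^{-a}\mathrm{rank}(E_a)$. This sum is therefore at most $2$, which completes (5).

Finally, $\sum_a\|(E_a-E_{a-h})X_j\|^2\le h$, so at most $h/\epsilon^2$ of these norms exceed $\epsilon$. Thus $L_J>h/\epsilon^2$ forces $R_{a,h}(J)>\epsilon$ for some $a$. Markov's inequality gives (6). □

**Proof of Theorem 2** Fix $i$, and write $J=J_i$, $b=b_i$ and $x=X_J$. Condition on the other positions. This fixes $W=\theta-bx$, the function $y=\mu(W)-\mu(0)$, and the operator $T$ of multiplication by $\mu'(W)$. As before we may assume $\|W\|\le2M$, so that $\|y\|\le2M$. Put $\epsilon=v/12$.

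We first give a criterion for visibility. Suppose that $\mathcal R$ holds, that $\mathcal C$ has size $2^a$, and that $J\notin\mathcal C$. Put $e=Q_{\mathcal C}x$. The remainder in (2) is at most $b^2\,\mathbb E(|e|x^2)/2\le Cb^2$. The coefficient of $X_J$ in $e$ is one, so (1) and Condition 1 give

$$\langle e,Te\rangle\ge\mathbb E\{\mu'(\theta)e^2\}-|b|\,\mathbb E(|x|e^2)\ge v-C|b|.$$

Replacing $P_{\mathcal C}$ by $E_a$ in each of the two factors gives

$$|\langle e,TP_{\mathcal C}x\rangle-\Delta_a(J)|\le2\|(P_{\mathcal C}-E_a)x\|.$$

Also $\langle e,\mu(W)\rangle=\langle e,y\rangle$, because $e$ has mean zero. For $s\ge s_0$, it follows that

$$\frac{\alpha_J(\mathcal C)}b\ge v-\epsilon-\frac{|\langle e,y\rangle|}{|b|}-|\Delta_a(J)|-2\|(P_{\mathcal C}-E_a)x\|.$$

Since $6\epsilon=v/2$, the variable $J$ is visible unless one of the following events occurs:

(a) $|\langle Q_{\mathcal C}x,y\rangle|>\epsilon|b|$;

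(b) $|\Delta_a(J)|>2\epsilon$;

(c) $\|(P_{\mathcal C}-E_a)x\|>\epsilon$.

We bound their probabilities without conditioning on $\mathcal R$. By Lemma 1, (a) has probability at most $Cs2^{-a}$.

(i) The probability that (a) occurs for at least one set is at most $Crs2^{-N}$. Given $J$, the pairs $(a_t,\mathcal C_t)$ are independent. By (4), each pair satisfies (b) or (c) with probability at most

$$\{L_J+4/(v\epsilon^2)\}/N.$$

The exponential tail (6) gives $\mathbf E\{L_J+4/(v\epsilon^2)\}^r\le(Cr)^r$. Hence all $r$ pairs satisfy (b) or (c) with probability at most $(Cr/N)^r$. Add the two bounds and sum over $i$.

(ii) Here $a_t=2th$. The $r$ projections $E_{a_t+h}-E_{a_t-h}$ are mutually orthogonal. We can therefore choose $t$, as a function of $J$ alone, such that $a=a_t$ satisfies

$$\|(E_{a+h}-E_{a-h})x\|\le r^{-1/2}\le\epsilon/2.$$

For this $t$, event (b) requires $R_{a,h}(J)>\epsilon$. By (5), this happens for some $a$ with probability at most $C2^{-h}$.

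A difference of two orthogonal projections has norm at most one. Hence

$$\|(P_{\mathcal C_t}-E_a)x\|\le\epsilon/2+\|P_{\mathcal C_t}(I-E_{a+h})x\|+\|Q_{\mathcal C_t}E_{a-h}x\|.$$

Given $J$, (3) bounds the second moments of the last two terms by $2^{-h}/v$ and $2^{-h}$. So (c) has probability at most $C2^{-h}$. Event (a) occurs for some set with probability at most $Cs4^{-h}$.

Summing over $i$ gives $\mathbf P(\mathcal F)\le C(s2^{-h}+s^24^{-h})$. This proves the claim when $s2^{-h}\le1$, and otherwise the claim is trivial. □

**Proof of Lemma 4** Let $j_+$ and $j_-$ be the two indices in $\mathcal C\cap B_d(j)$. Put

$$\tilde V=V_j-\frac{V_{j_+}+V_{j_-}}2=w_d\psi_UF_d(j)+\sum_{d'=d+1}^rw_{d'}F_{d'}(j)+w_{r+1}\xi_j-\frac{w_d\nu}2(\xi_{j_+}+\xi_{j_-}).$$

None of the normal variables on the right appears in a predictor outside $B_d(j)$. Given $U$, the variable $\tilde V$ is therefore centered and independent of all such predictors. By the first identity in (7),

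$$\mathbb E(\sigma_U^2\tilde VV_{j_\pm})=w_d^2\sum_u\omega_u\{\psi_u(1-\psi_u)-\nu^2/2\}=0.$$

So $e=\sigma_U\tilde V/c_j$ is orthogonal to $X_{\mathcal C}$, and $X_j-e$ lies in the span of $X_{\mathcal C}$. Thus $e=Q_{\mathcal C}X_j$.

All other active variables lie outside $B_d(j)$. By (8),

$$\mathrm{cov}(e,\theta|U=u)=\beta_j\sigma_u^2w_d^2(\psi_u+\kappa)/c_j^2.$$

Gaussian integration by parts gives $\mathbb E\{e\mu(\theta)|U=u\}=z_u(\beta)\,\mathrm{cov}(e,\theta|U=u)$. Average over $U$ and use the second identity in (7). □

**Proof of Theorem 3** Use Example 2 with $N=\lfloor(s/A)^{1/r}\rfloor$, where $A\ge1$ is a large constant depending on $r$ and $\delta$. With $c=A^{-1/r}/2$, all permitted sizes are at most $2^N$ for large $s$. The remaining parameters are as follows.

- For (i), take $w_0^2=\sum_{d\ge1}w_d^2$ and $m_0=\lfloor s/N^{r-1}\rfloor$. Then $sN/2\le m\le sN$.
- For (ii), take $w_0=0$ and $m_0=\lfloor\varepsilon s^2/(2N^r)\rfloor$. Then $\varepsilon s^2/4\le m\le\varepsilon s^2/2$ for large $s$.

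In both cases $s/m\to0$, and the design does not depend on the sizes. All $o(1)$ terms below are uniform in the sizes.

*Step 1: the variance of the index.* In case (i), let $D$ count the pairs of positions in a common block. In case (ii), let $D$ count the pairs in a common cell $B_1$. In each case, all other pairs of active variables are uncorrelated given $U$. Therefore

$$|\sigma_u^{-2}\,\mathrm{var}(\theta|U=u)-5/2|\le8D/s.$$

Since $|\mu''|\le1$, the function $\zeta$ is Lipschitz, and

$$|z_u(\beta)-z_u|\le CD/s. \tag{11}$$

In case (i), $\mathbf ED\le s/N$, so $D\le4s/(\delta N)$ with probability at least $1-\delta/4$. In case (ii), the average of $2^{-\ell_1}$ over the types is at most $r/N$. Hence $\mathbf ED\le s^2r/(2mN)\to0$, and $D=0$ with probability $1-o(1)$. On these events, (10) shows that $\mathcal R$ holds whenever the positions are distinct, with $v$ and $M$ depending only on $\mu$ and $r$.

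*Step 2: candidate variables.* Call $k_t$ *large* if $k_t\ge2m$ and *small* otherwise. In case (ii) all sizes are large. Call a type *suitable* if

$$l_t=\lfloor\log_2(k_t/m)\rfloor\quad\text{for every large }k_t.$$

These values lie in $\{1,\ldots,N\}$.

If all sizes are large, a *candidate* is an active variable of role $0$ that is the only active position in a block of suitable type. The expected number of candidates is

$$\frac m{N^r}\cdot\frac{s}{m(2r+1)}(1-1/m)^{s-1}\ge\frac{A}{2r+1}-o(1).$$

If some size is small, at least $m/N^{r-1}$ blocks are suitable. We now require such a block to contain exactly two active positions, both of role $0$. One must be light, with an address beginning with $0$. The other must be heavy, with an address beginning with $1$. The light variable is the candidate. The expected number of candidates is at least

$$\frac m{N^{r-1}}\cdot\frac{\lfloor s/2\rfloor^2}{\{2m(2r+1)\}^2}(1-1/m)^{s-2}\ge\frac A{16(2r+1)^2}-o(1).$$

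In either situation, (9) shows that there are at least $c_rA$ candidates, except with probability $C_r/A+o(1)$. Here $c_r$ and $C_r$ are positive constants depending only on $r$. Candidates lie in different blocks. Since $\ell_1\ge1$, a candidate $j$ is the only active variable in $B_1(j)$.

*Step 3: the conditional sets.* Condition on the positions. Call a candidate $j$ *caught* if the following holds for each $t$.

- If $k_t$ is small, no draw of $\mathcal C_t$ falls in the block of $j$.
- If $k_t$ is large, exactly two draws fall in $B_d(j)$, with roles $+d$ and $-d$. Here $d\ge1$ is the first index with $\ell_d=l_t$.

The first event has probability $(1-1/m)^{k_t}\ge e^{-2}-o(1)$. For the second, put $q_t=2^{-l_t}/m$, so that $1\le k_tq_t<2$. Its probability is

$$k_t(k_t-1)\Big(\frac{q_t}{2r+1}\Big)^2(1-q_t)^{k_t-2}\ge\frac{e^{-1}-o(1)}{(2r+1)^2}.$$

The sets are independent. Every candidate is therefore caught with the same probability $P_0$, which is bounded below in terms of $r$. Two candidates are both caught with probability at most $(1-1/m)^{-4r}P_0^2$. By (9) and Step 2, some candidate is caught except with probability $C_r'/A+o(1)$. Choose $A$ to make $C_r'/A\le\delta/2$.

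*Step 4: the signals.* A caught candidate $j$ belongs to none of the sets. Suppose that $k_t$ is small, so that we are in case (i). Then $Q_{\mathcal C_t}X_j=X_j$. The candidate shares only the factor $F_0(j)$ with its heavy partner, so their correlation given $U$ is $1/2$. Hence $\mathrm{cov}(X_j,\theta|U)=0$, and $\alpha_j(\mathcal C_t)=0$.

If $k_t$ is large, Lemma 4 and (11) give $|\alpha_j(\mathcal C_t)|\le C|\beta_j|D/s$. On the events of Step 1, this is $O(s^{-1/r}|\beta_j|)$ in case (i) and zero in case (ii). The total exceptional probability is at most $3\delta/4+o(1)$. □

**Proof of Corollary 1** The linear case follows from Theorem 1, with part (ii) applied conditionally on the sets.

For the logistic upper bound, take $N=\lceil Cr(8s)^{1/r}\rceil$ in Theorem 2(i). The budget is $4^N$, and the failure probability is at most $1/8+o(1)$. For the lower bound, apply Theorem 3(i) conditionally on the sizes, and note that $Cs^{-1/r}<v/2$ for large $s$.

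Now let $r=1$ and consider $\mathcal H$. The upper bounds persist because $\mathcal H\subset\mathcal F$, and Theorem 1(ii) already concerns $\mathcal H$. For the logistic lower bound, take $\delta=1/4$ and the corresponding $\varepsilon$ from Theorem 1(ii). A rule with budget at most $\exp(cs)$ places its size in one of the intervals $[0,\varepsilon s^2]$ and $[\varepsilon s^2,\exp(cs)]$ with probability at least $1/2$. Theorem 1(ii) or Theorem 3(ii) then supplies a design with $\mathbf P(\mathcal H)\ge3/8$.

The last assertion is Theorem 2(ii) with $2^h\asymp s$. □

**Proof of Theorem 4** Put $\lambda_n=s^{-1/2}\log^{-2}n$, so that $\gamma_n=n\lambda_n^2$ and $\lambda_n\ge n^{-1/8}\log^{-2}n$. Fix positions in $\mathcal R$, a set $\mathcal C$ with $|\mathcal C|\le K$, and $j\notin\mathcal C$. We claim that, with probability at least $1-n^{-2}$,

$$|\alpha_j(\mathcal C)|\ge C\lambda_n\ \Longrightarrow\ \widehat l_j(\mathcal C)\ge\gamma_n\ \Longrightarrow\ |\alpha_j(\mathcal C)|\ge c\lambda_n. \tag{12}$$

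Let $e=Q_{\mathcal C}X_j$, and let $Z$ consist of the constant $1$ and the coordinates of $\Sigma_{\mathcal C\mathcal C}^{-1/2}X_{\mathcal C}$. Then $\mathbb E(ZZ^{\mathrm T})=I$ and $\mathbb E(Ze)=0$. By (1) and Condition 3, $v\le\mathbb E(eY)^2\le C$. For large $n$, the following statements hold together with probability at least $1-n^{-2}$.

- All observed values of $e$, $Y$ and the coordinates $Z_l$ are at most $C\sqrt{\log n}$ in absolute value, by sub-Gaussianity.
- The sample means of $Z_lZ_{l'}$, $Z_le$ and $eY$ are within $C\sqrt{\log n/n}$ of their expectations, by Bernstein's inequality for sub-exponential variables.
- The sample mean of $(eY)^2$ is within $v/4$ of its expectation, because its sixth central moment is $O(n^{-3})$.

Since $K\le n^{1/4}$, the sample Gram matrix of $Z$ is then at least $I/2$. The least squares formula gives $\max_i|\hat e_i-e_i|\le C(K+1)\log n/\sqrt n$. Thus $\hat g_i=\hat e_iY_i$ satisfies

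$$\max_i|\hat g_i-e_iY_i|\le Cn^{-1/4}\log^{3/2}n=o(\lambda_n).$$

Let $\bar g$ and $\hat V$ be the sample means of $\hat g_i$ and $\hat g_i^2$. We obtain

$$\bar g=\alpha_j(\mathcal C)+o(\lambda_n),\qquad v/2\le\hat V\le C,\qquad\max_i|\hat g_i|\le C\log n.$$

Put $f(\lambda)=n^{-1}\sum_i\log(1+\lambda\hat g_i)$ and $\lambda^*=1/(2C\log n)$. For $|x|\le1/2$ we have $x-x^2\le\log(1+x)\le x-x^2/4$. Hence

$$\lambda\bar g-\lambda^2\hat V\le f(\lambda)\le\lambda\bar g-\lambda^2\hat V/4,\qquad|\lambda|\le\lambda^*.$$

Note that $\lambda_n=o(\lambda^*)$. If $|\bar g|\ge(\hat V+1)\lambda_n$, the choice $\lambda=\lambda_n\,\mathrm{sign}(\bar g)$ gives $\widehat l_j(\mathcal C)\ge\gamma_n$.

If $|\bar g|<\sqrt v\lambda_n/2$, then $f(\pm\lambda^*)<0=f(0)$. By concavity, the supremum of $f$ is attained in $[-\lambda^*,\lambda^*]$. Therefore $\widehat l_j(\mathcal C)\le2n\bar g^2/\hat V<\gamma_n$. This proves (12).

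A visible variable outside $\mathcal C$ has $|\alpha_j(\mathcal C)|\ge v/(2\sqrt s)\ge C\lambda_n$ for large $n$. On $\mathcal R\setminus\mathcal F$, apply (12) to each active variable outside the sets, with one set under which it is visible. This gives the upper probability bound. On $\mathcal H$, apply (12) to one hidden variable and all $r$ sets. This gives the lower bound.

Finally, apply Lemma 1 with $y=\mu(\theta)-\mu(0)$, which has norm at most $M$ on $\mathcal R$. For each set, the expected fraction of indices with $|\alpha_j(\mathcal C_t)|\ge c\lambda_n$ is at most $C/(k_{\min}\lambda_n^2)$. By (12),

$$\mathbf E(|\widehat{\mathcal A}|\,1_{\mathcal R})\le rK+rp\{C/(k_{\min}\lambda_n^2)+n^{-2}\}.$$

The term $n^{-2}$ can be absorbed because $k_{\min}\le n^{1/4}$. □

## References

Bach, F. (2013). Sharp analysis of low-rank kernel matrix approximations. *Proceedings of the 26th Conference on Learning Theory*, 185–209.

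Barut, E., Fan, J., Verhasselt, A. (2016). Conditional sure independence screening. *Journal of the American Statistical Association*, *111*, 1266–1277.

Chandrasekaran, G., Meka, R., Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

Chang, J., Tang, C. Y., Wu, Y. (2013). Marginal empirical likelihood and sure independence feature screening. *The Annals of Statistics*, *41*, 2123–2148.

Fan, J., Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B*, *70*, 849–911.

Fan, J., Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. *The Annals of Statistics*, *38*, 3567–3604.

Fan, J., Ke, Y., Wang, K. (2020). Factor-adjusted regularized model selection. *Journal of Econometrics*, *216*, 71–85.

Hu, Q., Lin, L. (2017). Conditional sure independence screening by conditional marginal empirical likelihood. *Annals of the Institute of Statistical Mathematics*, *69*, 63–96.

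Li, K.-C., Duan, N. (1989). Regression analysis under link violation. *The Annals of Statistics*, *17*, 1009–1052.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, *19*, 385–403.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5. Palaiseau: École Polytechnique.

Raghavendra, P., Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proceedings of the 23rd ACM–SIAM Symposium on Discrete Algorithms*, 373–387.

Szegedy, B. (2011). Limits of kernel operators and the spectral regularity lemma. *European Journal of Combinatorics*, *32*, 1156–1167.

Wang, H. (2012). Factor profiled sure independence screening. *Biometrika*, *99*, 15–28.

Wang, X., Leng, C. (2016). High dimensional ordinary least squares projection for screening variables. *Journal of the Royal Statistical Society, Series B*, *78*, 589–611.

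Zhang, N., Jiang, W., Lan, Y. (2019). Conditional variable screening via ordinary least squares projection. arXiv:1910.11291.
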